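# The Density Threshold for Slow Mixing of the Diaconis-Gangolli Chain on Connected Instances with Unit Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezáková, Bhatnagar and Randall gave two families of $n\times n$ cell-bounded contingency table instances on which the Diaconis-Gangolli chain connects the state space but needs time $2^{\Omega(n)}$ to mix. One is dense, with at least $n/4$ non-zero cell bounds per row and column. The other has all row and column sums equal to 1. We determine how dense a connected, slowly mixing instance with unit sums can be. We construct such instances with at least $n/2-51$ non-zero bounds per row and column and mixing time $2^{\Omega(n)}$. With $n/2-O(\sqrt n)$ non-zero bounds we reach $n^{\Omega(n)}$, which is optimal up to the constant in the exponent. Conversely, for every fixed $\varepsilon>0$, the chain mixes in polynomial time on all connected instances with unit sums and at least $(1/2+\varepsilon)n$ non-zero bounds per row and column. Rapid mixing was previously known for densities above $2/3$.

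## 1 Introduction

A *cell-bounded contingency table* is a non-negative integer matrix with prescribed row and column sums, called *marginals*, whose entries do not exceed prescribed bounds $b_{i,j}$. Call a cell *open* if its bound is non-zero. An $n\times n$ instance has *density* at least $\delta$ if each row and column has at least $\delta n$ open cells. This paper concerns *unit marginals*, where every row and column sums to 1. The tables are then the permutation matrices supported on the open cells, a model used in statistical tests for truncated data [5].

Such tables can be sampled in polynomial time by the algorithm of Jerrum, Sinclair and Vigoda [11], and a recent preprint gives an approximate counting scheme for general cell-bounded tables [16]. A much simpler sampler is the Markov chain of Diaconis and Gangolli [4], which repeatedly alters a random $2\times2$ submatrix. When all bounds equal 1, Kannan, Tetali and Vempala [13] proved that it mixes rapidly for regular marginals, and Fu, Qin and Wang [9] have now done so for all marginals. Zero bounds can make the chain reducible. We call an instance *connected* if the chain is irreducible on it.

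Bezáková, Bhatnagar and Randall [1] showed that connected instances can have mixing time $2^{\Omega(n)}$. One of their families has density $1/4$ and very uneven marginals. The other has unit marginals and is sparse. Matthews [15] and Blumberg [2] found further $2^{\Omega(n)}$ examples with unit marginals, while Dyer, Jerrum and Müller [8] proved rapid mixing for unit marginals when the open cells form a staircase band. The closest positive result is due to Kang and Legrand-Duchesne [12]. They showed that with unit marginals and at least $\lfloor 2n/3\rfloor+1$ open cells per row and column, the instance is connected and the chain mixes rapidly. They also showed that no smaller number guarantees connectivity.

Can a connected instance be dense, have unit marginals, and still mix slowly? We show that the threshold density is $1/2$, strictly below the connectivity threshold $2/3$. For all integers $2\le t\le n/200$ we construct a connected instance with unit marginals, at least $n/2-24t-3$ open cells per row and column, and mixing time at least $t^{n/80}$ (Theorem 3). This strengthens both theorems of [1] at once. We then prove that for fixed $\varepsilon>0$, every connected instance with unit marginals and density at least $1/2+\varepsilon$ mixes in polynomial time (Theorem 4). Thus, among connected instances with unit marginals and density at least a fixed $\delta$, the worst mixing time is $n^{\Theta(n)}$ for $\delta<1/2$ and $n^{O(1)}$ for $\delta>1/2$. The degree of the polynomial depends on $\delta$ and we do not estimate it. We leave open the range between $n/2-51$ and $n/2+o(n)$ open cells.

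Padding a known example with two complete blocks easily gives density $1/2-\varepsilon$, but only time $2^{\Omega(\varepsilon n)}$. To come within a constant of $n/2$ we must open quadratically many cells among the rows and columns that create the bottleneck, without destroying the bottleneck or disconnecting the space. Our bottleneck, like the second one in [1], comes from a moving edge that freezes the choices it passes. The surrounding frame is modeled on the blown-up 6-cycle, a standard disconnected example, and it imitates the sliding moves of Broder's chain [3].

For the upper bound we follow [12] in simulating small changes by boundedly many moves. Below density $2/3$ such a simulation need not exist, so it has to be extracted from an arbitrary long path. We do this by coloring the cells with boundedly many colors and applying Dickson's lemma [7], the finiteness principle behind Markov bases [6].

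## 2 Preliminaries

Throughout, instances are $n\times n$, the marginals are 1, and the bounds are 0 or 1. Let $\Omega$ be the set of tables.

**The Diaconis-Gangolli (DG) chain.** One step from a given table is the following.

1. Stay put with probability $1/2$.
2. Otherwise pick a pair of rows, a pair of columns and a sign, all uniformly.
3. Add $\pm\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ to the chosen submatrix if the result lies in $\Omega$.

Each possible move has probability $1/(n(n-1))^2$, and at most $\binom n2$ moves are possible from any table. The chain is symmetric, so on a connected instance it converges to the uniform distribution. The *mixing time* $\tau$ is the number of steps needed to come within total variation distance $1/4$ of uniform from the worst starting state.

The *conductance* of a symmetric chain $P$ on a finite set $\Omega$ is
$$\Phi=\min_{0<|S|\le|\Omega|/2}\ \frac1{|S|}\sum_{x\in S,\ y\notin S}P(x,y).$$

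**Theorem 1 ([14, 17]).** *If $P$ is symmetric and irreducible, and $P(x,x)\ge1/2$ for all $x$, then*
$$\frac1{4\Phi}\le\tau\le\left\lceil 2\Phi^{-2}\ln(4|\Omega|)\right\rceil .$$

Broder's chain [3] is a symmetric chain on the matchings with $n$ or $n-1$ edges in a bipartite graph on $n+n$ vertices. Each of its moves adds an edge, deletes an edge, or replaces one edge by another.

**Theorem 2 (Jerrum and Sinclair [10]).** *If the graph has minimum degree at least $n/2$, then Broder's chain has conductance at least $1/(12n^6)$.*

Finally, *Dickson's lemma* [7] says that every subset of $\mathbb Z_{\ge0}^C$ has finitely many minimal elements in the coordinatewise order.

## 3 Mixing of the Diaconis-Gangolli Chain on Dense Instances with Unit Marginals

View an instance as a bipartite graph $G$ whose vertices are the rows and columns and whose edges are the open cells. Tables are perfect matchings. A DG move is a *switch*: it replaces two edges $ab,a'b'$ by $ab',a'b$, provided that these are edges of $G$. We write $N(a)$ for the neighborhood of $a$.

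### 3.1 Density below One Half

**Theorem 3.** *For all integers $t\ge2$ and $n\ge200t$ there is an $n\times n$ instance such that*

- *(i) all marginals are 1 and all cell bounds are 0 or 1,*
- *(ii) every row and column has at least $n/2-24t-3$ open cells,*
- *(iii) the instance is connected, and*
- *(iv) the DG chain has mixing time at least $t^{n/80}$.*

*Proof.* Put $m=\lfloor (n-5)/(32t)\rfloor$ and $k=4tm$. Then $m\ge6$ and $tm\ge n/40$. We first describe a bipartite graph $\Gamma$ that contains the bottleneck, and then place it in a frame.

**The graph $\Gamma$.** Take $\nu=2k+2$ *sites* $u_0,\dots,u_k,v_0,\dots,v_k$. The sites $u_i$ and $v_i$ lie in *window* $\max(1,\lceil i/(4t)\rceil)$, and $w(x)$ denotes the window of $x$. There are $m$ windows. Each has $8t$ sites, except that the first has two more.

The graph $\Gamma$ has a row for each site other than $v_k$ and a column for each site other than $u_0$. Write $x\to y$ for an edge between row $x$ and column $y$. Call $u_i$ a *hub* if $i\equiv3\pmod4$, so that each window has $t$ hubs. The edges are the following, whenever their ends exist.

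- *Base edges:* the *loops* $x\to x$, the *track edges* $u_i\to u_{i+1}$ and $v_i\to v_{i+1}$, and the *crossings* $u_i\to v_i$ and $u_i\to v_{i+1}$.
- *Hub edges:* $u_i\to u_j$ for distinct hubs in the same window.
- *Chords:* $u_i\to u_{i-2}$ and $u_{i-2}\to u_{i+1}$ for each hub $u_i$. These stay within one window.
- *Long edges:* $x\to y$ whenever $w(y)\ge w(x)+3$.

The *exits* are the chords, the edge $u_k\to v_k$, and the long edges leaving $u_0$.

Call a perfect matching of $\Gamma$ *plain* if it has no chord and no long edge. In a plain matching the $k$ rows $v_i$ use $k$ of the $k+1$ columns $v_j$, so there is exactly one crossing. If it leaves $u_h$, we call $h$ the *position*. If it enters $v_j$, then $v_0,\dots,v_{j-1}$ have loops and the path $v_j\to\dots\to v_k$ is present.

Call $u_i$ *busy* if its row uses a track edge or a crossing. A plain matching is *tidy* if it contains $u_{i-1}\to u_i$ for every busy $u_i$ with $i\ge1$. In a tidy matching with position $h$, the busy sites are exactly $u_0,\dots,u_h$. Beyond $u_h$ the non-hubs $u_i$ have loops, and the hubs are permuted within their windows.

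Position 0 allows all permutations of the hubs, so there are at least $(t!)^m$ tidy matchings. Exactly one tidy matching contains an exit, namely the one with position $k$.

**Claim 1.** *A switch in $\Gamma$ takes a tidy matching to a tidy matching.*

*Proof.* The difference $w(y)-w(x)$ is at least 3 on long edges $x\to y$ and is 0 or 1 on all others. A switch preserves the sum of these differences, so it cannot create a long edge from two other edges.

Now ignore the long edges. Row $v_i$ has two common neighbors only with row $u_i$. Two rows $u_i,u_j$ have a common $v$-column only if $|i-j|=1$, and then they have one. Row $u_0$ has the single $u$-column $u_1$. For a hub $u_i$, with $H$ the set of hubs in its window, the $u$-columns of the nearby rows are as follows (omit $u_{k+1}$).

| row | $u_{i-2}$ | $u_{i-1}$ | $u_i$ | $u_{i+1}$ |
|---|---|---|---|---|
| $u$-columns | $u_{i-2},u_{i-1},u_{i+1}$ | $u_{i-1},u_i$ | $H\cup\{u_{i-2},u_{i+1}\}$ | $u_{i+1},u_{i+2}$ |

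Comparing these sets shows that the only switches are:

- (I) $\{u_i\to v_i,\ v_i\to v_{i+1}\}\leftrightarrow\{u_i\to v_{i+1},\ v_i\to v_i\}$;
- (II) $\{u_i\to v_{i+1},\ u_{i+1}\to u_{i+1}\}\leftrightarrow\{u_i\to u_{i+1},\ u_{i+1}\to v_{i+1}\}$;
- (III) switches whose rows and columns are all hubs of one window;
- (IV) $\{u_{i-2}\to u_{i-2},\ u_i\to u_{i+1}\}\leftrightarrow\{u_{i-2}\to u_{i+1},\ u_i\to u_{i-2}\}$ for a hub $u_i$.

Types (I), (II) and (III) preserve tidiness. In a plain matching, type (IV) needs $u_i$ to be busy and $u_{i-2}$ not to be, which is impossible if the matching is tidy. ∎

**Claim 2.** *Every perfect matching of $\Gamma$ can be changed by switches into one that contains an exit.*

*Proof.* Suppose that the matching has a long edge $x\to y$ with $x\ne u_0$. Column $x$ is covered by an edge $x'\to x$ with $x'\ne x$ and $w(x')\le w(x)$. Switch these two edges to the long edge $x'\to y$ and the loop at $x$. The number of loops grows, so by repeating this we obtain a long edge leaving $u_0$. Since chords are exits, it remains to treat plain matchings.

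Let the position be $h$. If $h<k$, switch (I) moves between the two crossings at $u_h$. Using (II), we can therefore increase $h$ when $u_{h+1}$ has a loop, and decrease $h$ when $u_{h-1}\to u_h$ is present. In a plain matching a non-hub column $u_j$ is covered by its loop or by $u_{j-1}\to u_j$. So we can increase $h$ if $h\equiv3\pmod4$ and decrease it if $h\equiv1,2\pmod4$. We may thus assume that $4$ divides $h$.

If the matching is now tidy, increase the position to $k$, using (III) to give each hub its loop before reaching it. The result contains $u_k\to v_k$.

If it is not tidy, some busy $u_i$ with $i\ge1$ is not entered from $u_{i-1}$. It is then entered by a hub edge, so it is a hub. None of $u_{i-2},u_{i-1},u_i$ carries the crossing. Hence $u_i\to u_{i+1}$ is present, $u_{i-1}$ has a loop, and consequently $u_{i-2}$ has a loop. Switch (IV) now creates a chord. ∎

Given a matching $\mu$ of $\Gamma$, a *slide* replaces an edge of $\mu$ by an adjacent edge whose other end is uncovered.

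**Claim 3.** *A matching of $\Gamma$ that is neither empty nor perfect can be changed by slides into one that contains an exit.*

*Proof.* The base edges form a connected spanning subgraph of $\Gamma$. Each lies in a perfect matching made of a path from $u_0$ to $v_k$ and loops at the other sites. It follows that every non-empty proper set $Y$ of columns has more than $|Y|$ neighbors. Indeed, otherwise every perfect matching would match $N(Y)$ to $Y$, and no base edge could leave $Y\cup N(Y)$. The same holds for rows.

Let $\mu$ be the matching and let $x$ be a covered row. Consider sequences of rows $x=x_0,x_1,\dots$ in which $x_{i+1}$ is adjacent to the partner of $x_i$. Some such sequence reaches an uncovered row. Otherwise the partners of the rows reached would form a set $Y$ with too few neighbors. Sliding backwards along a shortest such sequence uncovers $x$ and leaves the set of covered columns unchanged.

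So if column $y$ is covered, any edge $x\to y$ can be brought into the matching: uncover $x$ if necessary, then slide the edge at $y$. The same holds with rows and columns interchanged. Since $\Gamma$ is connected, we can proceed along a path to an exit. ∎

**The frame.** The graph $G$ consists of $\Gamma$ and three further parts $F,R_1,R_2$. The part $F$ has a row and a column, both named $f_z$, for each site $z$. The parts $R_1,R_2$ are complete bipartite graphs on $r_1+r_1$ and $r_2+r_2$ vertices, where $r_1+r_2=n-2\nu+1$ and $|r_1-r_2|\le1$. Let $r=\min(r_1,r_2)$. Since $n\ge32tm+5=4\nu-3$, we have $r\ge\nu-1$. Also $r+\nu\ge n/2$.

Fix a linear order of the sites in which windows do not decrease, and add the following edges.

1. All edges from the rows of $\Gamma$ to the columns of $R_1$, and likewise from $R_1$ to $F$, from $R_1$ to $R_2$, from $F$ to $R_2$, and from $R_2$ to $\Gamma$.
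2. The edges $f_z\to f_{z'}$ for $z\le z'$. Those with $z=z'$ are again called loops.
3. For $z\ne v_k$, the edges $x\to f_z$ and $f_z\to y$ for all rows $x$ of $\Gamma$ with $w(x)>w(z)$ and all columns $y$ of $\Gamma$ with $w(y)<w(z)$.
4. The edges $x\to f_x$ and $f_x\to y$, whenever $x\to y$ is a chord or is $u_k\to v_k$.
5. The edge $u_0\to f_{v_k}$, and $f_{v_k}\to y$ for all columns $y$ of $\Gamma$ with $w(y)\ge2$.

No edge of $\Gamma$ leads to an earlier window. The edges $x\to y$ in rule 4 stay within a window and have distinct rows. Therefore

$(*)$ an edge $x\to y$ of $\Gamma$ can be switched with a loop of $F$ if and only if it is an exit.

Part (i) holds by definition. For (ii), every vertex has at least $r$ neighbors in $R_1\cup R_2$, and we count those in $\Gamma\cup F$.

- A vertex of $R_1$ or $R_2$ has at least $\nu-1$.
- A row $x$ of $\Gamma$ is adjacent to column $z$ if $w(z)\ge w(x)+3$, and to column $f_z$ if $w(z)<w(x)$.
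- A column $y$ of $\Gamma$ is adjacent to row $z$ if $w(z)\le w(y)-3$, and to row $f_z$ if $w(z)>w(y)$ and $z\ne v_k$.
- A row or column $f_x$ is adjacent to $z$ or $f_z$ for each site $z\ne v_k$ outside windows $1$ and $w(x)$.

At most three windows and one further site fail to contribute. All degrees are thus at least $r+\nu-24t-3$, which proves (ii).

We turn to (iii). The *trace* of a perfect matching of $G$ is its set of edges in $\Gamma$. The matching is *standard* if it contains all loops of $F$.

Any perfect matching can be made standard without changing its trace. If a row of $\Gamma$ is matched into $F$, then fewer than $\nu-1\le r$ columns of $R_1$ are matched to $\Gamma$. So some matching edge lies inside $R_1$, and switching with it removes the edge between $\Gamma$ and $F$. A column of $\Gamma$ matched into $F$ is treated in the same way using $R_2$. When no edges between $\Gamma$ and $F$ remain, take the first $f_z$ without a loop. Its column is matched to a row of $R_1$, and its row to a column of $F$ or $R_2$. One switch creates the loop at $f_z$, and we repeat.

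In a standard matching, the rows of $\Gamma$ missed by the trace are matched into $R_1$, and the missed columns are matched into $R_2$. Every slide of the trace is therefore a switch, and the result is standard. By $(*)$ we can also delete an exit from the trace, and then make the matching standard again. Claims 2 and 3 now let us shrink the trace until it is empty.

Consider two standard matchings with empty trace. The columns of $R_1$ have identical neighborhoods, so their partners can be permuted freely by switches. The same is true for the rows of $R_1$, the rows of $R_2$, and the columns of $R_2$. By permuting the columns of $R_1$ and the rows of $R_2$, we make the two matchings agree at all vertices of $\Gamma$. By permuting the columns of $R_2$, we make them agree at the remaining rows of $R_2$. Permuting the rows of $R_1$ then makes them equal. This proves (iii).

For (iv), let $S$ consist of all unions of a tidy matching, the loops of $F$, and perfect matchings of $R_1$ and $R_2$. Fix one row in each of $\Gamma,R_1,R_2$. Rotating their partners, so that they are matched into $R_1,R_2,\Gamma$ respectively, maps $S$ injectively into $\Omega\setminus S$. Hence $|S|\le|\Omega|/2$.

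Regard $\Gamma$, $R_1$, $R_2$ and the individual loops of $F$ as pieces. A switch of edges from two different pieces needs edges in both directions between them. This happens only for $\Gamma$ and a loop of $F$. By $(*)$ and Claim 1, the chain can leave $S$ only when the trace contains an exit. Such states form at most a $(t!)^{-m}$ fraction of $S$, and from any state the chain moves with probability at most $1/4$. So $\Phi\le\frac14(t!)^{-m}$, and Theorem 1 gives
$$\tau\ge(t!)^m\ge t^{tm/2}\ge t^{n/80}.\qquad∎$$

### 3.2 Density above One Half

We now show that no such construction exists at any fixed density above $1/2$.

**Theorem 4.** *For every $0<\varepsilon<1/2$ there is a constant $c(\varepsilon)$ such that the DG chain has mixing time at most $n^{c(\varepsilon)}$ on every $n\times n$ instance for which*

- *(i) all marginals are 1 and all cell bounds are 0 or 1,*
- *(ii) every row and column has at least $(1/2+\varepsilon)n$ open cells, and*
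- *(iii) the instance is connected.*

The main step is the following lemma, which does not assume connectivity.

**Lemma 5.** *For every $0<\varepsilon<1/2$ there is an $L$ with the following property. Let $G$ be a bipartite graph on $n+n$ vertices with minimum degree at least $(1/2+\varepsilon)n$, and let $M,M'$ be perfect matchings with $|M\setminus M'|\le4$. If some sequence of switches joins $M$ to $M'$, then one of length at most $L$ does.*

*Proof.* All constants below depend only on $\varepsilon$. We may assume that $n$ is large, since a shortest sequence has length less than $n!$. Put
$$s=\lfloor1/\varepsilon\rfloor+1,\qquad K=\lceil(4/\varepsilon)^s\rceil,\qquad\eta=\frac{\varepsilon}{2K},\qquad T=\lfloor1/\eta\rfloor+1 .$$
We will introduce extra moves under which $G$ has only boundedly many essentially different edges. We then shorten the sequence using these moves, and finally eliminate them.

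Call the edges $h=a_hb_h$ of $M$ *helpers*, where $a_h$ is the row. A helper $h$ *fits* an edge $ab$ if $ab_h$ and $a_hb$ are edges. By the degree condition, at least $2\varepsilon n$ helpers fit each edge.

For a row $a$, let $D_a$ be the digraph on $N(a)$ with an arc from $b$ to $b_h$ whenever $h$ fits $ab$. Loops are allowed, and all out-degrees are at least $2\varepsilon n$. A *$\gamma$-trap* of $a$ is a non-empty set $W\subseteq N(a)$ in which every vertex has at most $\gamma n$ out-neighbors outside $W$. A $\gamma$-trap has at least $(2\varepsilon-\gamma)n$ elements. If $j$ such traps have a non-empty intersection, it is a $j\gamma$-trap.

Distinct rows $a,a'$ are *twins* if $N(a')$ meets every $2\eta$-trap of $a$ and $N(a)$ meets every $2\eta$-trap of $a'$.

**Claim 4.** *Among any $K$ rows, two are twins.*

*Proof.* Let $Q$ be a set of between 2 and $K$ rows without twins. In each pair, one row has a $2\eta$-trap that misses the neighborhood of the other. So some $a\in Q$ has such a trap $W_{a'}$ for at least $(|Q|-1)/2\ge|Q|/4$ rows $a'\in Q$. Each $W_{a'}$ has at least $\varepsilon n$ elements. Hence some column lies in $W_{a'}$ for all $a'$ in a set $Q'\subseteq Q$ with $|Q'|\ge\varepsilon|Q|/4$. The intersection $Z$ of these traps is an $\varepsilon$-trap of $a$, because $2K\eta=\varepsilon$. Thus $Z\subseteq N(a)$, $|Z|\ge\varepsilon n$, and no row of $Q'$ has a neighbor in $Z$.

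Starting from $K$ rows, we can apply this step $s$ times, each time replacing $Q$ by $Q'$. The resulting sets $Z$ are pairwise disjoint. This is impossible, as $s\varepsilon n>n$. ∎

Choose a maximal set of rows without twins and call its members *centers*. Join each other row to one center that is its twin. This partitions the rows into fewer than $K$ *stars*. Do the same for the columns, with all definitions transposed.

A *configuration* is a multiset of $n$ edges of $G$. A *move* on a configuration is a switch or a transfer. A *row transfer* replaces an edge $ab$ by an edge $a'b$, where $a$ and $a'$ are adjacent in a star. *Column transfers* are defined likewise. We allow switches of two edges that share an end; they change nothing. All moves are reversible.

**Claim 5.** *Let $a,a'$ be twins. There is a rule for walking in $D_a$ that permits at least $\eta n$ choices at each step, and that reaches $N(a')$ within $T$ steps from any start, whatever permitted choices are made.*

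*Proof.* Let $Y_0=N(a)\cap N(a')$. Obtain $Y_{i+1}$ from $Y_i$ by adding all vertices with at least $\eta n$ out-neighbors in $Y_i$. For some $j<T$ we have $|Y_{j+1}\setminus Y_j|\le\eta n$. If $N(a)\setminus Y_{j+1}$ were non-empty, it would be a $2\eta$-trap missing $N(a')$. So $Y_T=N(a)$. The rule is to step from $Y_{i+1}\setminus Y_i$ into $Y_i$ and to stop in $Y_0$. ∎

Let $a,a'$ be adjacent in a star. A *hand-over* of an edge $ab$ from $a$ to $a'$ is the following sequence of moves. Take a walk $b,b_{h_1},\dots,b_{h_i}$ that follows the rule. Switch the edge at $a$ with $h_1,\dots,h_i$ in turn, and then transfer it to $a'$. This replaces $ab,h_1,\dots,h_i$ by
$$a'b_{h_i},\quad a_{h_i}b_{h_{i-1}},\quad\dots,\quad a_{h_2}b_{h_1},\quad a_{h_1}b,$$
or by $a'b$ alone if $i=0$. It can be performed if the helpers are distinct and are present in addition to $ab$. It consists of at most $T$ switches and exactly one transfer. Hand-overs between columns are defined in the same way.

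**Claim 6.** *There are constants $C$ and $\theta>0$, and a coloring of the edges of $G$ with $C$ colors, with the following property. Let $e,e'$ have the same color, and let $X$ be a multiset of $n-1$ edges that contains all but at most $\theta n$ helpers. Then $X+e$ and $X+e'$ are joined by at most $8(T+1)$ moves.*

*Proof.* Let $e=ab$, and let $\hat a,\hat b$ be the centers of the stars of $a,b$. Hand $e$ over from $a$ to $\hat a$, using helpers $h_1,\dots,h_i$. Then hand the resulting edge at $b$ over from $b$ to $\hat b$, using helpers $g_1,\dots,g_j$. Skip a hand-over if the vertex is already a center. Write $d=i+j$ and
$$\sigma=(\sigma_1,\dots,\sigma_d)=(h_i,\dots,h_1,g_1,\dots,g_j).$$
The procedure replaces $e$ and these helpers by
$$\hat ab_{\sigma_1},\quad a_{\sigma_1}b_{\sigma_2},\quad\dots,\quad a_{\sigma_d}\hat b,$$
or by $\hat a\hat b$ if $d=0$. This list depends only on $\hat a$, $\hat b$ and $\sigma$.

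For the moment ignore whether the helpers are distinct or present. If they are drawn independently and uniformly, then all choices are permitted with probability at least $\eta^{2T}$. There are $(T+1)^2$ possible pairs $(i,j)$. So for one of them, the sequences $\sigma$ that arise form a set $\Sigma(e)\subseteq M^d$ of density at least $\beta=\eta^{2T}/(T+1)^2$. Fix such a pair for each $e$.

Call $e,e'$ *similar* if they have the same triple $(\hat a,\hat b,d)$ and $\Sigma(e)\cap\Sigma(e')$ has density at least $\beta^2/3$ in $M^d$. Among any $q=\lceil2/\beta\rceil$ edges with the same triple, two are similar. Otherwise the union of their sets would have density greater than $q\beta-\binom q2\beta^2/3\ge1$. So a maximal set of pairwise non-similar edges has at most $C=K^2(2T+1)q$ members. Color each edge by a member similar to it.

Put $\theta=\beta^2/(12T)$. The sequences in $M^d$ that repeat a helper or use one missing from $X$ have density at most $4T^2/n+2T\theta$. For large $n$ this is less than $\beta^2/3$. So if $e,e'$ are similar, some $\sigma\in\Sigma(e)\cap\Sigma(e')$ consists of distinct helpers in $X$. Running the procedure for $e$ forwards and the one for $e'$ backwards joins $X+e$ to $X+e'$ in at most $4(T+1)$ moves. Two edges of the same color are similar to a common edge, and the claim follows. ∎

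**Claim 7.** *There is a constant $\ell_1$ such that $M$ and $M'$ are joined by at most $\ell_1$ moves.*

*Proof.* For a multiset $X$ of edges, let $\phi(X)\in\mathbb Z_{\ge0}^C$ count its edges of each color. Let $\mathcal R$ be the set of pairs $(\phi(\{e,f\}),\phi(\{e',f'\}))$ over all switches $\{e,f\}\to\{e',f'\}$ in $G$. A *derivation* is a sequence of steps $z\mapsto z-p+p'$ with $(p,p')\in\mathcal R$ and $z\ge p$. The given sequence of switches yields a derivation from $\phi(M)$ to $\phi(M')$. Put $\Delta=\phi(M')-\phi(M)$, so that $\|\Delta\|_1\le8$.

Consider the set of $z\in\mathbb Z_{\ge0}^C$ from which $z+\Delta$ can be derived. By Dickson's lemma it has finitely many minimal elements. Fix a derivation for each. A derivation stays valid when a non-negative vector is added to all its terms. So every $z$ in the set has a derivation whose length is bounded in terms of $\mathcal R$ and $\Delta$. Given $C$, there are finitely many possibilities for $(\mathcal R,\Delta)$. Hence some derivation from $\phi(M)$ to $\phi(M')$ has length at most a constant $\ell_0$.

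We follow this derivation with configurations, starting at $M$. Suppose that the next step comes from the switch $\{e,f\}\to\{e',f'\}$. The current configuration has two edges with the colors of $e$ and $f$. Replace them by $e$ and $f$ using Claim 6, and perform the switch. Each such step alters at most two edges in total.

We end at a configuration $X$ with $\phi(X)=\phi(M')$ that shares at least $n-2\ell_0-4$ helpers with $M'$. Pair the remaining edges of $X$ and $M'$ by color, and replace them one at a time. At each use of Claim 6 at most $2\ell_0+4\le\theta n$ helpers are missing, as required. ∎

**Claim 8.** *Suppose that $M$ and $M'$ are joined by $\ell$ moves, where $4\ell(2T+1)<\eta n$. Then they are joined by at most $56T\ell$ moves, none of which is a row transfer. If the original sequence has no column transfers, neither does the new one.*

*Proof.* Let the sequence be $M=X_0,\dots,X_\ell=M'$. We may assume that every move changes the configuration. Let $U$ consist of the rows that occur in the moves, together with their centers, so $|U|\le4\ell$. Helpers with rows outside $U$ are never touched, and we call them *spare*.

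Keep the other edges of $X_i$ in $|U|$ *slots*, one edge in each. A transfer changes the edge in one slot. A switch changes the edges in two slots, each slot keeping its row. Let $\alpha(p)\in U$ be the row of the edge currently in slot $p$. It always stays in the same star.

The new sequence maintains a bijection $\rho$ from the slots to $U$, with $\rho(p)$ in the star of $\alpha(p)$, and the following invariant.

> The new configuration is obtained from $X_i$ by handing the edge in each slot $p$ over along the path from $\alpha(p)$ to $\rho(p)$ in its star. All helpers used are spare and distinct.

The path has length at most two. If it has length two, the second hand-over is applied to the edge produced by the transfer of the first. Initially $\rho=\alpha$. At most $|U|+2T|U|<\eta n$ helpers are non-spare or in use, so a permitted unused spare helper is always available.

Let $x,x'$ be adjacent in a star, with $\rho(p)=x$ and $\rho(q)=x'$. Since a star is a tree, the path from $\alpha(p)$ to $x'$ is the path to $x$ lengthened or shortened by one edge. So we can change $\rho(p)$ to $x'$ by performing one more hand-over or by undoing the last one. Either way this takes at most $T$ switches and exactly one transfer, which replaces some edge $xy$ by $x'y$. Likewise, changing $\rho(q)$ to $x$ takes at most $T$ switches and one transfer, which replaces some $x'y'$ by $xy'$.

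The two procedures act on disjoint members of the multiset, so we may perform their transfers at the same moment. Together the transfers replace $xy,x'y'$ by $x'y,xy'$, *which is a switch*. Thus $\rho(p)$ and $\rho(q)$ can be exchanged by at most $2T+1$ switches. By going through the center, any two values of $\rho$ in one star can be transposed by three such exchanges, hence by at most $9T$ switches.

We now imitate the move from $X_i$ to $X_{i+1}$.

- For a switch or a column transfer, use at most two transpositions to make $\rho(p)=\alpha(p)$ for the slots involved. This is possible because the two rows of a switch are distinct. The edges in these slots are now present, and we perform the same move.
- For a row transfer from $ab$ to $a'b$ in slot $p$, first make $\rho(p)=a$. Let $q$ be the slot with $\rho(q)=a'$. Change $\rho(q)$ to $a$ as above, and combine the transfer this needs with the given one into a switch. Setting $\rho(p)=a'$ restores the invariant.

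At the end $\alpha$ is a bijection onto $U$, because $M'$ is a perfect matching. At most $|U|$ transpositions make $\rho=\alpha$, and the configuration is then $M'$. We have used at most $6\ell$ transpositions and $(T+1)\ell$ other moves, so at most $56T\ell$ moves in all. ∎

Apply Claim 8 to the sequence from Claim 7, and then apply it again with rows and columns interchanged. For large $n$ this joins $M$ to $M'$ by at most $(56T)^2\ell_1$ switches. Switches preserve degrees, so all configurations along the way are perfect matchings. This proves Lemma 5. ∎

*Proof of Theorem 4.* We may assume $n\ge2$. Define a map $\psi$ from the states of Broder's chain to $\Omega$, fixing the perfect matchings. Let $\mu$ have uncovered vertices $a,b$. If $ab$ is an edge, add it. Otherwise the degree condition gives an edge $a'b'\in\mu$ such that $ab'$ and $a'b$ are edges, and we replace $a'b'$ by these two. Then $|\mu\triangle\psi(\mu)|\le3$, and each perfect matching has at most $n^2+1\le2n^2$ preimages.

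Let $S\subseteq\Omega$ with $0<|S|\le|\Omega|/2$. Both $\psi^{-1}(S)$ and its complement have at least $|S|$ elements. By Theorem 2 and the symmetry of Broder's chain, at least $|S|/(12n^6)$ elements of $\psi^{-1}(S)$ have a move leading out of it. Applying $\psi$, we find at least $|S|/(24n^8)$ matchings $M\in S$ for which some $M'\notin S$ has $|M\triangle M'|\le3+2+3$. That is, $|M\setminus M'|\le4$.

The instance is connected, so Lemma 5 applies to each such pair. Each such $M$ is therefore within $L$ switches of a state of $S$ from which one switch leaves $S$. At most $n^{2L}$ matchings lie within $L$ switches of any given one, and each switch has probability at least $n^{-4}$. Hence
$$\Phi\ge\frac1{24\,n^{2L+12}}.$$
Since $|\Omega|\le n!$, Theorem 1 completes the proof. ∎

**Corollary 6.** *Fix $0\le\delta<1$. The largest mixing time of the DG chain over connected $n\times n$ instances with unit marginals and density at least $\delta$ is $n^{\Theta(n)}$ if $\delta<1/2$, and $n^{O(1)}$ if $\delta>1/2$.*

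*Proof.* Every connected instance with at least two tables has $\Phi\ge1/(n^4\,n!)$, so $\tau\le n^{O(n)}$ by Theorem 1. For $\delta<1/2$ and large $n$, Theorem 3 with $t=\lfloor\sqrt n\rfloor$ gives the matching lower bound. The case $\delta>1/2$ is Theorem 4. ∎
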